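# Uniform and strong uniform ergodicity of Gibbs samplers under different scans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts and Rosenthal (1998) showed that a reversible, uniformly ergodic Markov chain is *strongly* uniformly ergodic, and that this property passes from the random-scan Gibbs sampler to suitable random-scan hybrid samplers. We ask how far these results extend to other scans, meaning finite mixtures of finite products of the $k$ coordinate updates.

For each $k\ge3$ and $\eta>0$, we construct a smooth density $e^{-U}$ on $\mathbf R^k$, with $\nabla^2U$ everywhere within $\eta$ of the identity, for which two sweeps in the order $1,\ldots,k$ come within $\eta$ of stationarity from every starting point, while the reverse sweep is not uniformly ergodic. The forward sweep is then uniformly ergodic, but not strongly so. We go on to determine, for $k\ge3$, exactly which sets of scans can be the uniformly ergodic scans of a target. In particular, uniform ergodicity passes from one scan to another for all targets if and only if every run of updates possible under the first is possible under the second, immediate repetitions being ignored. The examples for general scans are again nearly Gaussian, but have two-dimensional coordinates.

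## 1. Introduction.

A Gibbs sampler is assembled from single-coordinate updates, and the manner of assembling them, or *scan*, is left to the user. Convergence is often proved for one scan while another is run on the computer. It is therefore useful to know which properties survive a change of scan. The existence of an $L^2$ spectral gap is known to survive. For uniform ergodicity only particular implications are available. Moreover, two results of Roberts and Rosenthal (1998), which establish and exploit a stronger form of uniform ergodicity, rely respectively on reversibility and on the random scan.

We find the exact limits of such results. We first show that the direction of a deterministic sweep can decide whether it is uniformly ergodic, even for a target on $\mathbf R^3$ which is arbitrarily close to a standard Gaussian. In fact the uniformly ergodic orders can be prescribed at will, subject only to invariance under cyclic shifts (Theorem 4). We then characterise the possible sets of uniformly ergodic scans (Theorem 7). This identifies the scans for which reversibility can be dispensed with. It also identifies those which can replace the random scan in the hybrid sampler result, when the components satisfy a one-step minorisation (Corollary 9).

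## 2. Preliminaries.

A *target* is a probability distribution $\pi$ on $\mathcal X_1\times\cdots\times\mathcal X_k$ having a density with respect to a product of $\sigma$-finite measures. Chains run on the set where this density is positive. We assume that at each point of this set the full conditionals have positive, finite normalising constants. Let $Q_i$ be the kernel which redraws $x_i$ from $\pi(\cdot\,|\,x_{-i})$. Then $Q_i^2=Q_i$, and $Q_i$ is an orthogonal projection in $L^2(\pi)$.

For a word $w=i_1\ldots i_n$ in the letters $1,\ldots,k$, put $Q_w=Q_{i_1}\cdots Q_{i_n}$. This depends only on the *reduction* $\overline w$, in which each run of equal letters is shortened to one letter. A word is *complete* if it contains every letter. In that case $Q_w(x,\cdot)\ll\pi$ for all $x$.

**Definition.** A *scan* is a finite set $W$ of non-empty words which between them contain every letter. Its kernel is
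$$P_W=\sum_{w\in W}p_wQ_w ,$$
where the $p_w$ are positive constants summing to one.

We write $p_*$ for the smallest weight; the choice of weights will turn out not to matter. We write $W^n$ for the set of concatenations of $n$ words of $W$. Reversing each word gives the scan $W^R$, whose kernel (with the same weights) is the adjoint of $P_W$.

The random-scan Gibbs sampler (RSGS) is the scan $\{1,2,\ldots,k\}$. A deterministic-scan Gibbs sampler (DUGS) is a scan $\{\sigma\}$, where $\sigma$ is an *order*, i.e. a word containing each letter once. The random-permutation scan consists of all $k!$ orders.

Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ and $d_P(n)=\sup_x\|P^n(x,\cdot)-\pi\|$. A kernel $P$ with stationary distribution $\pi$ is *uniformly ergodic* if $d_P(n)\to0$. It is enough that, for some $N$ and $c>0$, each $x$ has a probability measure $\nu_x$ with
$$P^N(x,\cdot)\ge c\,\nu_x,\qquad \|\nu_x-\pi\|\le 1/4, \tag{1}$$
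since then $\|P^N(x,\cdot)-P^N(y,\cdot)\|\le1-c/2$ for all $x,y$.

Following Roberts and Rosenthal (1998), $P$ is *strongly uniformly ergodic* if $P^N(x,\cdot)\ge\epsilon\pi$ for some $N$, some $\epsilon>0$, and all $x$. Their Proposition 1 says that the two notions agree for reversible chains, and separates them by a non-reversible chain on the non-negative integers. Their Theorem 2 concerns $\pi$-stationary kernels $P_i$ which alter only coordinate $i$ and satisfy $P_i^{N_i}\ge\epsilon_iQ_i$. It says, with explicit constants, that if RSGS is strongly uniformly ergodic then so is the hybrid sampler $\frac1k\sum_iP_i$.

Several other implications are known. Uniform ergodicity of a DUGS implies that of RSGS (Roberts and Rosenthal, 1997, Proposition 3.2; Łatuszyński, Roberts and Rosenthal, 2013, Proposition 4.8). It also implies that of the random-permutation scan (Johnson, Jones and Neath, 2013, Theorem 3). Chlebicka, Łatuszyński and Miasojedow (2025) proved that if one deterministic or random scan has a spectral gap, then they all do; for extensions see Mak and Hobert (2026) and Kwon, Jones and Qin (2026). On the other hand, the scan can change the speed of convergence (Holroyd, 2011; Roberts and Rosenthal, 2016; He et al., 2016; Gaitonde and Mossel, 2024).

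Two questions arise. Must a uniformly ergodic DUGS, being a product of reversible steps, be strongly uniformly ergodic? And what is the full list of valid implications between scans? Section 3 gives the positive results. Section 4 answers the first question, and Section 5 the second.

## 3. Strong uniform ergodicity and inheritance between scans.

We begin by isolating the role of reversibility. The first half of the following proof adapts Proposition 1 of Roberts and Rosenthal (1998); see also Aldous and Diaconis (1987).

**Proposition 1.** *$P_W$ is strongly uniformly ergodic if and only if both $P_W$ and $P_{W^R}$ are uniformly ergodic.*

**Proof.** Write $P=P_W$ and $R=P_{W^R}$. Let $f_x$ be the $\pi$-density of the minimum of the measures $P^n(x,\cdot)$ and $\pi$. Then $0\le f_x\le1$ and $\pi(f_x)\ge1-d_P(n)$, so
$$P^{2n}(x,A)\ge\int f_x(z)P^n(z,A)\,\pi(dz)=\int_AR^nf_x\,d\pi\ge\big(1-d_P(n)-d_R(n)\big)\pi(A).$$
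This proves the "if" part.

Conversely, let $P^N\ge\epsilon\pi$. Then $P$ is uniformly ergodic. Taking adjoints shows that, for each $A$, we have $R^N(y,A)\ge\epsilon\pi(A)$ for $\pi$-almost every $y$. Also $R^{|W|}\ge cQ_w$ for some $c>0$ and some complete word $w$. Since $Q_w(x,\cdot)\ll\pi$, we obtain $R^{|W|+N}(x,\cdot)\ge c\epsilon\pi$ for every $x$. ∎

To compare scans, let $L(W)$ be the set of reductions of *prefixes* of concatenations of words of $W$. Let $F(W)$ be the set of reductions of *blocks of consecutive letters* in such concatenations. Thus $L(W)$ lists the ways in which the scan can begin, and $F(W)$ lists the runs of updates which it can ever perform.

**Definition.** A scan $B$ *$n$-covers* a scan $W$ if there is a word $h$, possibly empty, such that $\overline{hu}\in L(B)$ for all $u\in W^n$.

**Lemma 2.** *$B$ $n$-covers $W$ for every $n$ if and only if $F(W)\subseteq F(B)$.*

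**Proof.** The blocks of a reduction $\overline w$ are exactly the reductions of the blocks of $w$. Since $\overline u$ is a block of $\overline{hu}$, the "only if" part follows.

Now suppose $F(W)\subseteq F(B)$. For each suffix $s$ of a word of $B$, let $L_s$ be the set of reductions of prefixes of the words $sb$, where $b$ is a concatenation of words of $B$. These finitely many sets are closed under taking prefixes, and their union is $F(B)$.

Let $g$ and $u$ range over concatenations of words of $W$. Suppose that for every $s$ and $g$ there were a $u$ with $\overline{gu}\notin L_s$. Treating the suffixes $s$ in turn, and extending the word each time, we would obtain a concatenation whose reduction lies in no $L_s$. This contradicts $F(W)\subseteq F(B)$. Hence there are $s$ and $g$ with $\overline{gu}\in L_s$ for all $u$. Choose $s'$ with $s's\in B$, and take $h=s'g$. ∎

**Proposition 3.** *Suppose that $P_W$ is uniformly ergodic, that $d_{P_W}(n)\le1/2$, and that $B$ $n$-covers $W$. Then $P_B$ is uniformly ergodic.*

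**Proof.** Let $b$ be the concatenation of all the words of $B$, a complete word. We first check that $Q_b$ has norm $\theta<1$ on the mean-zero functions in $L^2(\pi)$. This step is the known spectral gap argument (Badea, Grivaux and Müller, 2011; Chlebicka et al., 2025).

Let $G$ be the RSGS kernel, and $r$ the greatest length of a word of $W$. Padding words by repeating their last letters gives $G^r\ge k^{-r}P_W$. So $G$ is uniformly ergodic by (1), and $G^N\ge\epsilon\pi$ for some $N,\epsilon$ by Proposition 1. As $G$ is self-adjoint, there is $\delta>0$ such that, for mean-zero $f$,
$$\frac1k\sum_i\|f-Q_if\|_2^2=\langle f,f-Gf\rangle\ge\delta\|f\|_2^2 .$$
Let $f=f_0,f_1,\ldots,f_l=Q_bf$ be the successive projections which make up $Q_bf$. For each $i$, some $f_t$ lies in the range of $Q_i$. Hence
$$\|f-Q_if\|_2^2\le\|f-f_t\|_2^2\le l\sum_{j=1}^l\|f_{j-1}-f_j\|_2^2=l\big(\|f\|_2^2-\|Q_bf\|_2^2\big).$$
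Thus $\theta^2\le1-\delta/l$.

Now let $h$ be as in the definition of $n$-covering, and fix $x$. The measure $Q_hP_W^n(x,\cdot)$ is within $1/2$ of $\pi$, and is a mixture of the measures $Q_{hu}(x,\cdot)$, $u\in W^n$. So for some $u$, the minimum of $Q_{hu}(x,\cdot)$ and $\pi$ has mass at least $c=1/(2|W|^n)$.

There is $M$, not depending on $u$, such that $\overline{hu}$ is the reduction of a prefix of a word in $B^M$. The remaining updates of that word preserve $\pi$. Hence $P_B^M(x,\cdot)\ge p_*^Mc\,\mu_x$, for a probability measure $\mu_x\le\pi/c$. It follows that
$$P_B^{M+t|B|}(x,\cdot)\ge p_*^{M+t|B|}c\;\mu_xQ_b^t,\qquad \|\mu_xQ_b^t-\pi\|\le c^{-1/2}\theta^t .$$
For large $t$ this is (1). ∎

**Remarks.** Taking $B=W$ shows that uniform ergodicity does not depend on the weights. When $k=2$, every $F(W)$ consists of all reduced words. So if one scan of a two-coordinate target is uniformly ergodic, then every scan is strongly uniformly ergodic. From now on, $k\ge3$.

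## 4. Deterministic scans for nearly Gaussian targets.

We now take $\mathcal X_i=\mathbf R^m$. This section's theorem has $m=1$, but we prove the lemmas for $m\in\{1,2\}$, for use in Section 5.

**Definition.** A target $\pi\propto e^{-U}$ on $(\mathbf R^m)^k$ is *$\eta$-Gaussian* if $U$ is $C^\infty$, $\nabla U(0)=0$, and $\|\nabla^2U(x)-I\|_{\rm op}\le\eta$ for all $x$.

By Lemma 2 and Proposition 3, the set of uniformly ergodic orders is closed under cyclic shifts. There is no other restriction.

**Theorem 4.** *Let $k\ge3$ and $0<\eta\le1/4$, and let $S$ be any set of orders closed under cyclic shifts. Then there are an $\eta$-Gaussian target on $\mathbf R^k$ and a constant $c>0$ with the following properties.*

*(i) If $\sigma\in S$, then $\|Q_\sigma^2(x,\cdot)-\pi\|\le\eta$ for all $x$. Hence $Q_\sigma$ is uniformly ergodic.*

*(ii) If $\sigma\notin S$, there are points $x^{(t)}$ with $|x^{(t)}|\to\infty$, and integers $n_t\ge c\log|x^{(t)}|$, such that $\|Q_\sigma^{n_t}(x^{(t)},\cdot)-\pi\|\to1$. Hence $Q_\sigma$ is not uniformly ergodic.*

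*In particular, if $S$ consists of the cyclic shifts of $12\ldots k$, then $Q_1Q_2\cdots Q_k$ is uniformly ergodic but not strongly uniformly ergodic.*

The proof rests on two lemmas. The first replaces the sampler by coordinate descent, extending the correspondence with the Gauss–Seidel iteration for Gaussian targets (cf. Roberts and Sahu, 1997). Let $T_ix$ be obtained from $x$ by minimising $U$ over coordinate $i$. For $w=i_1\ldots i_n$, put $T_wx=T_{i_n}\cdots T_{i_1}x$.

**Lemma 5.** *Let $\pi$ be $\eta$-Gaussian, with $\eta\le1/(4k)$ and $m\le2$. If $X\sim Q_w(x,\cdot)$, then*
$$\mathbf E|X-T_wx|\le4k. \tag{2}$$
*If $w$ is complete, then also*
$$\|Q_w(x,\cdot)-\pi\|\le5k^2\eta+|T_wx|. \tag{3}$$

**Proof.** Run the sampler and the descent together from $x$, and let $Y$ be their difference. Consider an update of coordinate $i$, and put $\rho=|Y_{-i}|$. Given the past, the new value of $Y_i$ has density proportional to $e^{-V}$, where $V$ is a translate of $U$ restricted to coordinate $i$. Now $\nabla_iU$ vanishes at the new position of the descent, and $z\mapsto\nabla U(z)-z$ is $\eta$-Lipschitz. Therefore
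$$|\nabla V(y)-y|\le\eta(\rho+|y|). \tag{4}$$

Let $s^2$ be the conditional second moment of the new $|Y_i|$. By integration by parts, $\langle Y_i,\nabla V(Y_i)\rangle$ has conditional mean $m$. So (4) gives $s^2\le m+\eta\rho s+\eta s^2$. Hence $s^2\le4+2\eta\rho s$, and so $s\le2+2\eta\rho$. If $\mathbf E|Y_j|\le4$ for all $j$ before the update, then $\mathbf E\rho\le4(k-1)$, and $\mathbf E|Y_i|\le4$ after it. Since $Y=0$ initially, (2) follows by induction.

Let $\gamma_d$ be the standard Gaussian on $\mathbf R^d$. If $\mu\propto e^{-V}$ on $\mathbf R^d$ and $\nabla^2V\ge\frac12I$, then
$$\|\mu-\gamma_d\|^2\le{\rm KL}(\gamma_d\,|\,\mu)\le\int|\nabla V(y)-y|^2\,\gamma_d(dy), \tag{5}$$
by Pinsker's inequality and the Bakry–Émery logarithmic Sobolev inequality (see Bakry, Gentil and Ledoux, 2014, Section 5.7). By (4) and (5), the conditional law of each new $Y_i$ is within $\eta(\rho+2)$ of $\gamma_m$. This bound has mean at most $4k\eta$.

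Suppose $w$ is complete. At the last update of each coordinate $i$, couple $Y_i$ maximally with a $\gamma_m$ variable, conditionally on the past. These $k$ Gaussian variables are independent, so the final law of $Y$ is within $4k^2\eta$ of $\gamma_{km}$. Also $\|\pi-\gamma_{km}\|\le\eta\sqrt{km}\le k^2\eta$ by (5). Finally, translating $\gamma_{km}$ by $T_wx$ moves it by at most $|T_wx|$ in total variation. This gives (3). ∎

We next construct potentials for which the descent stays far from the origin along prescribed sequences of updates, and falls to the origin otherwise. The sequences are stored in trees. (Trees were used, in a different way, to make mixing times sensitive to perturbation by Ding and Peres, 2013, and Hermon and Peres, 2018.)

A *forest* will mean an infinite sequence of finite rooted trees, in which each vertex $v$ has a label $\ell(v)\in\{1,\ldots,k\}$. The children of a vertex must have labels different from its own and from each other's. Call $v$ *active* if every label other than $\ell(v)$ occurs among its ancestors. Children of active vertices are active. For active $v$, let $v[j]$ be the nearest vertex with label $j$ among $v$ and its ancestors.

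Number the vertices $1,2,\ldots$, tree by tree, with each vertex preceding its parent, and identify vertices with their numbers. Fix $\Lambda\ge4$ and put $r_0=1$. We choose points $a_v\in\mathbf R^m$ successively, with $|a_v|\ge\Lambda r_{v-1}$, and set
$$r_v=\Lambda|a_v|,\qquad N_v=\{y:\ |y-a_v|\le r_{v-1}\}.$$
If $m=1$, take $a_v=\Lambda^{2v}$. If $m=2$, take $a_v$ on the ray at angle $1/v$, and so far out that $N_v$ meets none of the rays at angles $1/v'$, $v'\ne v$. In both cases
$$r_{v-1}<|y|<r_v\qquad\text{for all }y\in N_v. \tag{6}$$

Let $v$ be active, with label $i$. Say that $x$ is *ready* for $v$ if $|x_j-a_{v[j]}|\le r_v$ for all $j\ne i$, and put
$$D_v=\{x:\ x\text{ is ready for }v,\ |x_i|\le r_v\}.$$
If $x$ is ready for $v$, then $x_j\in N_{v[j]}$ for $j\ne i$, because $v[j]>v$. By (6), the point $x$ determines these vertices $v[j]$, and the smallest of them is the parent of $v$. So $x$ is ready for at most one vertex of each label.

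Also by (6), at each point of $D_v$ coordinate $i$ is strictly the smallest in norm. The compact sets $D_v$ are therefore pairwise disjoint. Since $|x|>r_v$ on $D_v$, they avoid the origin, and each bounded set meets only finitely many of them.

Fix a smooth $\phi:\mathbf R^m\to[0,1]$, supported in the unit ball, with $\phi(y)=1$ for $|y|\le1/2$. Define
$$U(x)=\frac{|x|^2}2-\sum_{v\text{ active}}\langle a_v,x_{\ell(v)}\rangle\;\phi\Big(\frac{x_{\ell(v)}}{r_v}\Big)\prod_{j\ne\ell(v)}\phi\Big(\frac{x_j-a_{v[j]}}{r_v}\Big). \tag{7}$$
The term for $v$ is supported in $D_v$. By scaling, its Hessian has norm at most $C|a_v|/r_v=C/\Lambda$, where $C$ depends only on $k$ and $\phi$. Given $0<\eta\le1/4$, we take $\Lambda$ so large that $C/\Lambda\le\eta/(5k^2)$. Then $\pi\propto e^{-U}$ is $\eta/(5k^2)$-Gaussian, and by (3),
$$\|Q_w(x,\cdot)-\pi\|\le\eta\qquad\text{whenever $w$ is complete and }T_wx=0. \tag{8}$$

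The descent for (7) can be computed exactly, since by strict convexity it suffices to find a zero of $\nabla_iU$. There are two cases.

Suppose $x$ is ready for a vertex $v$ with label $i$, and let $\lambda\in[0,1]$ be the value of the product over $j\ne i$ in the term for $v$. Replacing $x_i$ by $\lambda a_v$ gives a point $y\in D_v$ with $|y_i|\le r_v/4$. There $\nabla_iU(y)=y_i-\lambda a_v=0$. So $T_i$ sets $x_i$ to $\lambda a_v$, and we say that the update *hits* $v$.

Suppose instead that $x$ is ready for no vertex with label $i$. Replacing $x_i$ by $0$ gives a point which is ready for no vertex at all, since readiness for any other label requires $x_i\ne0$. Near that point $U$ equals $|\cdot|^2/2$. So $T_i$ sets $x_i$ to $0$, and we say that the update *misses*.

**Lemma 6.** *For active $v$, put $z_v=(a_{v[1]},\ldots,a_{v[k]})$.*

*(a) We have $T_{\ell(v)}z_v=z_v$, and $T_{\ell(v')}z_v=z_{v'}$ for each child $v'$ of $v$.*

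*(b) If, starting from $x$, some update of the word $u$ misses, then $T_{uw}x=0$ for every complete word $w$.*

*(c) Suppose that an update of coordinate $i$ hits $v$, and that the next update, of coordinate $j$, hits $v'$. If $j=i$ then $v'=v$. If $j\ne i$, then the parent of $v'$ has label $i$, and $v'[l]=v[l]$ for all $l\notin\{i,j\}$. If $j\ne i$ and $m=2$, then the parent of $v'$ is $v$.*

**Proof.** For (a), the point $z_v$ is ready for $v$ and for each of its children, with $\lambda=1$.

For (b), after a miss the state is ready for no vertex, so the next update also misses. By induction every later update sets its coordinate to $0$.

For (c), the case $j=i$ holds because readiness for $v$ does not involve $x_i$. Let $j\ne i$, let $y\in D_v$ be the state between the two updates, and let $q$ be the parent of $v'$. Since $y$ is ready for $v'$, the smallest of the coordinates of $y_{-j}$ has index $\ell(q)$ and lies in $N_q$. Since $y\in D_v$, that coordinate is $y_i=\lambda a_v$. Thus $\ell(q)=i$, and $N_q$ meets the ray through $a_v$. When $m=2$ this forces $q=v$. Finally, for $l\notin\{i,j\}$ we have $y_l\in N_{v[l]}\cap N_{v'[l]}$, so $v[l]=v'[l]$ by (6). ∎

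**Proof of Theorem 4.** If $S$ contains every order, use the standard Gaussian. Otherwise, for each $t\ge1$ and each $\sigma\notin S$, take a path whose labels, read from the root, spell $\sigma$ repeated $2^t+1$ times. List these paths by increasing $t$, and use (7) with $m=1$.

Let $\sigma\in S$, and suppose that from some $x$ no update of the first sweep misses. Let $v$ and $v'$ be hit consecutively, with labels $i\ne j$, and let $q$ be the parent of $v'$. As $k\ge3$, there is a letter $l\notin\{i,j\}$. By Lemma 6(c), $v$ and $q$ both have label $i$, and have the same nearest ancestor with label $l$. They therefore both lie among the $k-1$ vertices following that ancestor on its path. Those vertices have distinct labels, so $q=v$.

It follows that $\sigma$ is spelled by $k$ consecutive vertices of one path. So it is a cyclic shift of an order outside $S$, a contradiction. Hence the first sweep always contains a miss, and $T_{\sigma\sigma}x=0$ by Lemma 6(b). Now (8) and (1) give (i).

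Let $\sigma\notin S$. On the path for $(t,\sigma)$, the $k^{\rm th}$ vertex $v$ from the root is active. Put $x^{(t)}=z_v$ and $n_t=2^t$. By Lemma 6(a), $n_t$ sweeps of the descent carry $x^{(t)}$ to $z_{v'}$, where $v'$ is the last vertex of the path. Both $|z_v|$ and $|z_{v'}|$ tend to infinity with $t$. So by (2), $Q_\sigma^{n_t}(x^{(t)},A)\to0$ for each bounded set $A$, and the distance to $\pi$ tends to $1$. The vertices of this path have numbers $O(2^t)$, so $\log|x^{(t)}|=O(2^t)$. This gives (ii).

The last assertion follows from Proposition 1, since $k\ldots21$ is not a cyclic shift of $12\ldots k$. ∎

**Remark.** The logarithmic delay in (ii) is the longest possible for nearly Gaussian targets. If $\pi$ is $\eta$-Gaussian with $\eta\le1/(4k)$, then $|(T_ix)_i|\le\eta|T_ix|$, so each sweep of the descent at least halves $\max_j|x_j|$. By (3), every DUGS is then within $6k^2\eta$ of stationarity after $\log_2(1+|x|)+O(1)$ sweeps.

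## 5. General scans.

Let $\mathcal U(\pi)$ be the set of scans which are uniformly ergodic for $\pi$. By Proposition 1, this set also determines the strongly uniformly ergodic scans. We now show that Proposition 3 accounts for every constraint on it.

**Theorem 7.** *Let $k\ge3$, and let $\mathcal U$ be a set of scans. The following are equivalent.*

*(a) $\mathcal U=\mathcal U(\pi)$ for some target $\pi$.*

*(b) For each $W\in\mathcal U$ there is $n$ such that every scan which $n$-covers $W$ belongs to $\mathcal U$.*

*(c) For each $\eta>0$, we have $\mathcal U=\mathcal U(\pi)$ for some $\eta$-Gaussian target $\pi$ on $(\mathbf R^2)^k$.*

The construction is contained in the next lemma.

**Lemma 8.** *Let $\mathcal B$ be any set of scans, and let $0<\eta\le1/4$. There is an $\eta$-Gaussian target on $(\mathbf R^2)^k$ for which no member of $\mathcal B$ is uniformly ergodic, while $W$ is uniformly ergodic whenever there is an $n$ such that no member of $\mathcal B$ $n$-covers $W$.*

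**Proof of Lemma 8.** If $\mathcal B$ is empty, use the standard Gaussian. Otherwise, for each $B\in\mathcal B$, fix a letter $i_B$ with which some word of $B$ begins. For each $H\ge1$, form the tree whose vertices are the words of $L(B)$ which begin with $i_B$ and have length at most $H$. A word is labelled by its last letter, and its parent is obtained by deleting that letter. Above the vertex $i_B$, attach a path of $k-1$ extra vertices carrying the other labels. The active vertices are then exactly the words.

There are only countably many scans, so these trees form a forest. Use (7) with $m=2$.

Fix $B\in\mathcal B$ and $t\ge1$. Let $H$ exceed the length of every word in $B^t$, and start from $z_v$, where $v$ is the vertex $i_B$ of the tree for $(B,H)$. With probability at least $p_*$, the word $b\in B^t$ selected by the sampler begins with $i_B$. In that case $T_bz_v=z_{\overline b}$, by Lemma 6(a). As $H\to\infty$, the vertex numbers in this tree tend to infinity, and hence so does $|z_{\overline b}|$. By (2), $d_{P_B}(t)\ge p_*$. This holds for every $t$, so $P_B$ is not uniformly ergodic.

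Now suppose that no member of $\mathcal B$ $n$-covers $W$. Fix $u_0\in W$. We claim that for every $x$ there is $u\in W^n$ such that, starting from $x$, some update of $u_0u$ misses.

We may assume that no update of $u_0$ misses. Its last update then hits a word $h\in L(B)$, for some $B\in\mathcal B$. Choose $u\in W^n$ with $\overline{hu}\notin L(B)$. By Lemma 6(c), as long as there is no miss, a repeated letter hits the same vertex again and a new letter hits a child. So if no update of $u$ missed, the last one would hit the vertex $\overline{hu}$, which is not in the tree. This proves the claim.

Let $w$ be the concatenation of all the words of $W$. By Lemma 6(b) and (8), $Q_{u_0uw}(x,\cdot)$ is within $1/4$ of $\pi$. With $N=1+n+|W|$, we have $P_W^N(x,\cdot)\ge p_*^NQ_{u_0uw}(x,\cdot)$, which is (1). ∎

**Proof of Theorem 7.** Proposition 3 shows that (a) implies (b). Lemma 8, with $\mathcal B$ the complement of $\mathcal U$, shows that (b) implies (c). Clearly (c) implies (a). ∎

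For individual scans, the answer depends only on the sets $F(W)$.

**Corollary 9.** *Let $k\ge3$, and let $W$ and $B$ be scans.*

*(i) Uniform ergodicity of $P_W$ implies that of $P_B$, for all targets, if and only if $F(W)\subseteq F(B)$.*

*(ii) Uniform ergodicity of $P_W$ implies its strong uniform ergodicity, for all targets, if and only if $F(W)$ is closed under reversal.*

*(iii) Suppose that $F(B)$ contains every reduced word. If RSGS is strongly uniformly ergodic, then so is every hybrid sampler obtained from $P_B$ by replacing each $Q_i$ by a $\pi$-stationary kernel $P_i\ge\epsilon Q_i$, where $\epsilon>0$. For every other scan $B$ this fails: the sampler need not be uniformly ergodic, even when $P_i=Q_i$.*

*In each case the counterexample may be taken $\eta$-Gaussian on $(\mathbf R^2)^k$, for any $\eta>0$.*

**Proof.** If $F(W)\subseteq F(B)$, use Lemma 2 and Proposition 3. If not, then by Lemma 2 there is an $n$ for which $B$ does not $n$-cover $W$, and Lemma 8 applies with $\mathcal B=\{B\}$. This gives (i). Part (ii) follows from (i) with $B=W^R$, together with Proposition 1.

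For (iii), note that the set $F$ for RSGS consists of all reduced words. If $F(B)$ does too, then so does $F(B^R)$. So $P_B$ is strongly uniformly ergodic, by (i) and Proposition 1. The hybrid kernel dominates a positive multiple of $P_B$, and so has the same property. For any other $B$, part (i) gives a target for which RSGS is uniformly ergodic, hence strongly so, while $P_B$ is not uniformly ergodic. ∎

For example, DUGS and its usual reversible version, the forward-backward sweep $12\ldots k\ldots21$, are incomparable. Only the first can perform the run $k1$, and only the second the run $21$. The random-permutation scan satisfies the condition in (ii), whatever its weights. It fails the condition in (iii), since it cannot perform $121212$.

**Remarks.**

1. Even a valid implication can carry a very poor rate. In the proof of Lemma 8, use instead the trees of reduced words which begin with $k$ and do not contain the block $12\ldots k$. The first sweep of $P=Q_1\cdots Q_k$ must then contain a miss, so $d_P(2)\le\eta$. The reduction of $t$ random letters contains that block with probability at most $t\,k^{-1}(k-1)^{-(k-1)}$. So Lemma 6(a) and (2) give
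$$d_{\rm RSGS}(t)\ge1-t(k-1)^{-k}.$$
Thus, for a nearly Gaussian target, DUGS may need two sweeps while RSGS needs at least of order $(k-1)^k$ updates from the worst starting point.

2. Two-dimensional coordinates were used only for the last statement of Lemma 6(c). Applying a measure-preserving Borel bijection $\mathbf R^2\to\mathbf R$ to each coordinate shows that every set $\mathcal U$ in Theorem 7 also arises from a positive density on $\mathbf R^k$, though smoothness and log-concavity are lost. We do not know whether Theorem 7(c) holds with scalar coordinates.
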